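\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Short Proof of the Regret Bound for Adaptive Power Control in Time-Varying Multi-Carrier MIMO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
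\maketitle

\begin{abstract}
We give an elementary proof of the regret bound for matrix exponential learning (MXL), the power control policy of Stiakogiannakis, Mertikopoulos and Touati. The proof expands each update in the eigenbases of two consecutive score matrices and applies one scalar inequality. It needs no Golden--Thompson inequality, no quantum entropy, and no derivative of the matrix exponential. It also shows that one constant in the original theorem needs correction. With $K$ subcarriers, $M$ transmit antennas and gradient bound $V$, our bound implies the original one if $KM=1$ or $V\ge 1+\sqrt2$. For every other choice of $K$, $M$ and $V$, we give a counterexample to the original inequality and show that our replacement for the constant is the smallest possible. The no-regret property and its $\mathcal O(T^{-1/2})$ rate hold in all cases, and they extend to imperfect channel state information.
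\end{abstract}

\section{Introduction}

A transmitter that spends more power obtains a higher rate, and the best compromise between the two moves with the channel. Stiakogiannakis, Mertikopoulos and Touati \cite{SMT15} modeled this as an online convex problem over covariance matrices. Their main result is that matrix exponential learning (MXL) has average regret $\mathcal O(T^{-1/2})$ over $T$ frames, however the channel varies. Their proof analyzes a continuous-time flow with the von Neumann entropy. It then returns to discrete time through a Lipschitz estimate for the normalized matrix exponential.

Shorter proofs are available. When all matrices commute, MXL is the exponential weights algorithm, and the bound follows from Hoeffding's lemma and a telescoping sum \cite{Che10}. The difficulty is therefore to bound $\log\tr e^{\bA+\bB}$ when $\bA$ and $\bB$ do not commute, and there are three standard ways to do so. The first uses the Golden--Thompson inequality, whose usual proof needs the Lie product formula and an iterated Cauchy--Schwarz argument \cite{FT14}. This is the route of \cite{TRW05,AK07} and of the recent papers \cite{GLWZ25,Sak26}. The second uses convex duality and the strong convexity of the von Neumann entropy \cite{KST12,KM17}, that is, the quantum Pinsker inequality. Schmitt \cite{Sch26} recently derived the latter from a scalar inequality, by means of Hein\"avaara's tracial joint spectral measure. The third, due to Nesterov \cite{Nes07}, differentiates the trace exponential twice, bounds the noncommuting terms of the Hessian, and applies Taylor's theorem.

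\subsection*{Summary of results and paper outline}

We show that none of these tools is needed. The matrix estimate follows, with its sharp constant, from Parseval's identity, Jensen's inequality, and Delyon's inequality \cite{Del09}
\begin{equation}\label{eq:scalar}
e^{x-x^2/6}\le 1+x+x^2/3\qquad(x\in\mathbb R),
\end{equation}
whose proof takes one derivative. The argument has the following features:
\begin{itemize}
\item \emph{One step:} a single chain of inequalities replaces both Golden--Thompson and Hoeffding's lemma.
\item \emph{No matrix calculus:} the matrix exponential enters only through its eigenvalues and eigenvectors.
\item \emph{No loss:} the resulting coefficient of the learning rate is optimal whenever $KM\ge2$.
\end{itemize}
The last point matters because the inequality printed in \cite[Thm.~1]{SMT15} is false for some parameters. We prove it for all $K$, $M$ and $V$ for which it is valid, and we prove a corrected version for the others.

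The ingredients are known. The eigenvector overlaps that we use are those in the proof of Klein's inequality \cite{Car10}, in Tasaki's quantum Jarzynski identity \cite{Tas00}, and in the Nussbaum--Szko{\l}a distributions \cite{NS09}. Bounding a trace by second moments under two matrix exponentials is close in spirit to the mean value trace inequality of Paulin, Mackey and Tropp \cite{PMT14}. The treatment of the decreasing learning rate is the standard one, as in \cite{Che10}. What we believe to be new is the proof of the matrix estimate by combining the overlaps with \eqref{eq:scalar}, together with the correction of the constant.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:numerics} works out a numerical counterexample. The whole proof of the main theorem is in Appendices~A and~B.

\section{System Model and Problem Formulation}\label{sec:model}

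We use the model of \cite{SMT15}. A connection has $K$ subcarriers, $M$ transmit antennas and $N$ receive antennas. Its power profile is a block-diagonal Hermitian matrix $\bQ=\diag(\bQ_1,\dots,\bQ_K)$ of order $KM$, chosen from
\[
\cX=\{\bQ:\bQ\succcurlyeq0,\ \tr\bQ\le P\}.
\]
In frame $n$, fading, noise and interference determine a block-diagonal effective channel matrix $\tH(n)$, with blocks of size $N\times M$. The rate and the loss are
\[
R(\bQ;n)=\log\det\big[\bI+\tH(n)\bQ\tH^\dag(n)\big],\qquad
\ell(\bQ;n)=\tr\bQ-\phi\big(R(\bQ;n);n\big),
\]
where each $\phi(\cdot\,;n)$ is concave, nondecreasing and Lipschitz. The channels are bounded and otherwise arbitrary.

The transmitter chooses $\bQ(n)\in\cX$ before seeing the loss of frame $n$. Its regret is
\[
\Reg(T)=\max_{\bQ^*\in\cX}\sum_{n=1}^T\big[\ell(\bQ(n);n)-\ell(\bQ^*;n)\big],
\]
and a policy has \emph{no regret} if $\limsup_{T\to\infty}\Reg(T)/T\le0$.

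\section{Adaptive Power Control via Exponential Learning}\label{sec:results}

\subsection{Learning with perfect CSI}

With perfect channel state information (CSI), the transmitter observes after frame $n$ the gradient
\begin{equation}\label{eq:grad}
\bV(n)=\bI-\phi'_n\,\tH^\dag(n)\big[\bI+\tH(n)\bQ(n)\tH^\dag(n)\big]^{-1}\tH(n).
\end{equation}
Here $\phi'_n\ge0$ is the derivative, or a supergradient, of $\phi(\cdot\,;n)$ at the achieved rate. Since $\log\det$ is concave and $\phi$ is concave and nondecreasing, the loss is convex and
\begin{equation}\label{eq:convex}
\ell(\bQ(n);n)-\ell(\bQ^*;n)\le\tr\big[(\bQ(n)-\bQ^*)\bV(n)\big]
\qquad(\bQ^*\in\cX).
\end{equation}
As in \cite{SMT15}, let $V>0$ satisfy $\|\bV(n)\|\le V$ for all $n$, where $\|\cdot\|$ is the spectral norm. Equation \eqref{eq:grad} also gives $\bV(n)\preccurlyeq\bI$. Hence $0$ and the eigenvalues of $\bV(n)$ lie in an interval of length
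\begin{equation}\label{eq:Delta}
\Delta=\begin{cases}V&\text{if }KM=1,\\ V+\min\{1,V\}&\text{if }KM\ge2.\end{cases}
\end{equation}

The MXL policy starts from $\bY(0)=0$ and sets
\begin{equation}\label{eq:MXL}\tag{MXL}
\bQ(n)=P\,\frac{\exp(\gamma_n\bY(n-1))}{1+\tr\exp(\gamma_n\bY(n-1))},\qquad
\bY(n)=\bY(n-1)-\bV(n).
\end{equation}
Given $\eta>0$, the pseudocode of \cite{SMT15} uses $\gamma_n=\eta/\sqrt n$, while its displayed recursion uses $\gamma_n=\eta/\sqrt{\max\{1,n-1\}}$. We allow either. Both sequences are nonincreasing and, since $\sum_{n=1}^m n^{-1/2}\le2\sqrt m-1$ for $m\ge1$, both satisfy
\begin{equation}\label{eq:steps}
1/\gamma_T\le\sqrt T/\eta,\qquad \sum\nolimits_{n=1}^T\gamma_n\le2\eta\sqrt T.
\end{equation}

Our main result is the following.

\begin{theorem}\label{thm:main}
The policy \eqref{eq:MXL} has no regret. For every $\eta>0$, every $T\ge1$ and every evolution of the system,
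\begin{equation}\label{eq:main}
\frac1T\Reg(T)\le\left(\frac{P\log(1+KM)}{\eta}+\frac{\eta P\Delta^2}{4}\right)\frac1{\sqrt T}.
\end{equation}
In particular, if $KM=1$ or $V\ge1+\sqrt2$, then
\begin{equation}\label{eq:orig}
\frac1T\Reg(T)\le\left(\frac{P\log(1+KM)}{\eta}+\frac{\eta PV^2}{2}\right)\frac1{\sqrt T}+\frac{\eta PV^2}{4}\,\frac1T.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendices~A and~B.
\end{IEEEproof}

Theorem~1 of \cite{SMT15} asserts \eqref{eq:orig} with no condition on $K$, $M$ or $V$. The next result shows that our condition is necessary.

\begin{proposition}\label{prop:sharp}
Let $KM\ge2$ and $N=M$, and fix $P,V,\eta>0$ and $c<\Delta^2/4$. For every sufficiently large $T$, there are a linear function $\phi$ and a channel sequence of period two such that $\|\bV(n)\|\le V$ for all $n$ and
\[
\Reg(T)>c\,\eta P\sqrt T.
\]
Consequently, if $KM\ge2$ and $V<1+\sqrt2$, then \eqref{eq:orig} fails for every $\eta$ with $\eta^2(\Delta^2/4-V^2/2)>\log(1+KM)$.
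\end{proposition}

\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\begin{remark}
The coefficient $\Delta^2/4$ in \eqref{eq:main} thus cannot be lowered in any bound of this form that holds for all $\eta$. Since $V$ is only an upper bound, \eqref{eq:orig} always holds after $V$ is replaced by $\max\{V,1+\sqrt2\}$. We make no claim about \eqref{eq:orig} itself when $KM\ge2$, $V<1+\sqrt2$ and $\eta$ is below the threshold of Proposition~\ref{prop:sharp}.
\end{remark}

\begin{remark}
The discrepancy comes from the claim in \cite{SMT15} that $\bU\mapsto Pe^{\bU}/(1+\tr e^{\bU})$ is $(P/2)$-Lipschitz from the spectral norm to the nuclear norm. For $KM=2$, the derivative of this map at $s\bI$ in the direction $\diag(1,-1)$ has nuclear norm $2Pe^s/(1+2e^s)$, which tends to $P$ as $s\to\infty$.
\end{remark}

\begin{remark}
The choice $\eta=2\Delta^{-1}\sqrt{\log(1+KM)}$ minimizes the bound \eqref{eq:main} and gives $\Reg(T)\le P\Delta\sqrt{T\log(1+KM)}$ for all $T$.
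\end{remark}

\subsection{Adaptive power control with imperfect CSI}

The same argument applies when \eqref{eq:MXL} is driven by estimates $\hat\bV(n)=\bV(n)+\bZ(n)$ with block-diagonal Hermitian errors $\bZ(n)$. Let $\mathcal F_n$ denote the history up to the end of frame $n$, and assume that
\begin{equation}\label{eq:noise}
\ex[\bZ(n)\mid\mathcal F_{n-1}]=0,\qquad \ex\|\bZ(n)\|^2\le\Sigma^2<\infty.
\end{equation}

\begin{theorem}\label{thm:noise}
Under \eqref{eq:noise}, the policy \eqref{eq:MXL} driven by $\hat\bV(n)$ has no regret almost surely, and
\[
\ex\left[\frac1T\Reg(T)\right]\le\left(\frac{2P\log(1+KM)}{\eta}+\eta P\big[(V+\Sigma)^2+\Sigma^2\big]\right)\frac1{\sqrt T}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\begin{remark}
Theorem~2 of \cite{SMT15} assumes tails of order $z^{-\alpha}$ with $\alpha>4$, whereas second moments suffice here. We condition on the whole past, as the martingale argument of \cite{SMT15} also requires. We do not claim the constants of the mean bound stated there, which reduces to \eqref{eq:orig} in the absence of noise.
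\end{remark}

\section{Numerical Results}\label{sec:numerics}

The following instance of Proposition~\ref{prop:sharp} can be checked by hand. Take $K=2$, $M=N=P=1$, $\eta=2$ and $\phi(R)=\lambda R$. Let one subcarrier have power gain $5/(2\lambda)$ and the other gain $0$, and exchange them at every frame. The gradients have eigenvalues in $[-3/2,1]$, so we may take $V=3/2$ and $\Delta=5/2$.

Let $T=10^4$. We apply \eqref{eq:lower} below with $\mu=1/4$ and $h=5/4$, and use $\tanh x\ge0.986\,x$ on $[0,1/5]$. This gives
\[
\liminf_{\lambda\to\infty}\Reg(T)\ge0.986\sum_{m=1}^{5000}\min\Big\{\frac14,\frac{25}{8\sqrt{2m}}\Big\}
\ge0.986\Big[\frac{78}{4}+\frac{25}{4\sqrt2}\big(\sqrt{5001}-\sqrt{79}\big)\Big]>288.
\]
Inequality \eqref{eq:orig} would give $\Reg(T)<282$, so it fails for large $\lambda$. The corrected bound \eqref{eq:main} gives $\Reg(T)<368$.

\section{Conclusions}

The regret bound for MXL follows from the spectral theorem and scalar inequalities. Noncommutativity causes no trouble because the argument uses only two moments of the eigenvalue differences between consecutive score matrices, and Parseval's identity computes both. The same proof applies to matrix multiplicative weights with any nonincreasing learning rate.

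\section*{Appendix: Technical Proofs}

We first bound the effect of one update and then sum over the frames. These two steps prove Theorem~\ref{thm:main}. The last two subsections treat noise and sharpness.

\subsection*{A. The one-step inequality}

The following matrix form of Hoeffding's lemma is known, and it is the step at which the earlier proofs use their matrix tools.

\begin{proposition}\label{prop:step}
Let $\bA$ and $\bB$ be Hermitian, with the eigenvalues of $\bB$ in an interval of length $\delta$. Then
\begin{equation}\label{eq:step}
\log\tr e^{\bA+\bB}\le\log\tr e^{\bA}+\frac{\tr[\bB e^{\bA}]}{\tr e^{\bA}}+\frac{\delta^2}{8}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
First, \eqref{eq:scalar} holds because the function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and its derivative, $x^3/(3x^2+9x+9)$, has the sign of $x$.

Adding $s\bI$ to $\bB$ adds $s$ to both sides of \eqref{eq:step}, so we may assume that $\|\bB\|\le b:=\delta/2$. Choose orthonormal bases with $\bA\bu_i=a_i\bu_i$ and $(\bA+\bB)\bv_j=c_j\bv_j$, and put
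\[
w_{ij}=|\bu_i^\dag\bv_j|^2,\qquad x_{ij}=c_j-a_i,
\qquad\text{so that}\qquad \bu_i^\dag\bB\bv_j=x_{ij}\,\bu_i^\dag\bv_j.
\]
By Parseval's identity, every row and column of $(w_{ij})$ sums to $1$, and
\[
\sum_jw_{ij}x_{ij}=\bu_i^\dag\bB\bu_i,\qquad
\sum_jw_{ij}x_{ij}^2=\|\bB\bu_i\|^2\le b^2,\qquad
\sum_iw_{ij}x_{ij}^2=\|\bB\bv_j\|^2\le b^2.
\]
Apply Jensen's inequality in each column, then \eqref{eq:scalar}, and then sum along each row:
\begin{align*}
e^{-b^2/6}\tr e^{\bA+\bB}
&\le\sum_{i,j}w_{ij}\,e^{c_j}e^{-x_{ij}^2/6}
=\sum_{i,j}w_{ij}\,e^{a_i}e^{x_{ij}-x_{ij}^2/6}\\
&\le\sum_ie^{a_i}\Big(1+\bu_i^\dag\bB\bu_i+\frac{b^2}3\Big)
=\tr e^{\bA}\cdot\Big(1+\frac{\tr[\bB e^{\bA}]}{\tr e^{\bA}}+\frac{b^2}3\Big).
\end{align*}
Take logarithms and use $\log(1+y)\le y$. Since $b^2/6+b^2/3=\delta^2/8$, this gives \eqref{eq:step}.
\end{IEEEproof}

\subsection*{B. No regret: the case of perfect CSI}

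\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $d=1+KM$. A bar denotes padding with a zero row and column, so $\bar\bY=\diag(\bY,0)$ and $\tr e^{\gamma\bar\bY}=1+\tr e^{\gamma\bY}$. For $\gamma>0$, define
\[
F_\gamma(\bY)=\frac1\gamma\log\Big(\frac1d\tr e^{\gamma\bar\bY}\Big).
\]
This is the logarithm of the power mean of order $\gamma$ of the eigenvalues of $e^{\bar\bY}$, so it is nondecreasing in $\gamma$. Also, $F_\gamma(0)=0$.

Let $\delta_n$ be the difference between the largest and smallest eigenvalues of $\bar\bV(n)$. Proposition~\ref{prop:step}, with $\bA=\gamma_n\bar\bY(n-1)$ and $\bB=-\gamma_n\bar\bV(n)$, gives
\[
\frac1P\tr[\bQ(n)\bV(n)]\le F_{\gamma_n}(\bY(n-1))-F_{\gamma_n}(\bY(n))+\frac{\gamma_n\delta_n^2}8.
\]
Since $F_{\gamma_{n+1}}\le F_{\gamma_n}$, the differences on the right, summed over $n\le T$, total at most $-F_{\gamma_T}(\bY(T))$. On the other hand, every $\bQ^*\in\cX$ satisfies
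\[
-\frac1P\sum_{n=1}^T\tr[\bQ^*\bV(n)]=\frac1P\tr[\bQ^*\bY(T)]\le\lambda_{\max}(\bar\bY(T))\le F_{\gamma_T}(\bY(T))+\frac{\log d}{\gamma_T},
\]
where the first inequality uses $\lambda_{\max}(\bar\bY)=\max\{0,\lambda_{\max}(\bY)\}$. Adding the two estimates, we obtain
\begin{equation}\label{eq:linear}
\sum_{n=1}^T\tr\big[(\bQ(n)-\bQ^*)\bV(n)\big]\le\frac{P\log d}{\gamma_T}+\frac P8\sum_{n=1}^T\gamma_n\delta_n^2.
\end{equation}
Now \eqref{eq:main} follows from \eqref{eq:convex}, \eqref{eq:steps} and $\delta_n\le\Delta$. Finally, \eqref{eq:main} implies \eqref{eq:orig} whenever $\Delta\le\sqrt2\,V$. By \eqref{eq:Delta}, this holds exactly when $KM=1$ or $V\ge1+\sqrt2$.
\end{IEEEproof}

\subsection*{C. No regret: the case of imperfect CSI}

The proof of \eqref{eq:linear} is valid for any Hermitian inputs $\bV(n)$, and $\delta_n\le2\|\bV(n)\|$ always holds. We apply it twice, using the auxiliary sequence device of Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS09}.

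\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
Let $\bS(n)$ be the iterates of \eqref{eq:MXL} driven by $-\bZ(n)$, and put $\xi_n=\tr[(\bS(n)-\bQ(n))\bZ(n)]$. Then
\[
\tr[(\bQ(n)-\bQ^*)\bV(n)]=\tr[(\bQ(n)-\bQ^*)\hat\bV(n)]+\tr[(\bS(n)-\bQ^*)(-\bZ(n))]+\xi_n.
\]
With $\zeta_n=\|\hat\bV(n)\|^2+\|\bZ(n)\|^2$, inequalities \eqref{eq:convex} and \eqref{eq:linear} give
\[
\Reg(T)\le\frac{2P\log d}{\gamma_T}+\frac P2\sum_{n=1}^T\gamma_n\zeta_n+\sum_{n=1}^T\xi_n.
\]
Both $\bQ(n)$ and $\bS(n)$ are $\mathcal F_{n-1}$-measurable, so the $\xi_n$ are martingale differences, and $\ex\xi_n^2\le4P^2\Sigma^2$. Moreover, $\ex\zeta_n\le(V+\Sigma)^2+\Sigma^2$. Taking expectations and using \eqref{eq:steps} proves the mean bound.

The nonnegative series $\sum_n\gamma_n\zeta_n/n$ has finite mean, and the partial sums of $\sum_n\xi_n/n$ form a martingale bounded in $L^2$. Both series therefore converge almost surely. By Kronecker's lemma, both sums in the regret bound are $o(T)$ almost surely.
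\end{IEEEproof}

\subsection*{D. Sharpness of the constant}

We let the better of two transmit directions alternate, so that MXL favors the wrong one in every second frame. Such alternating sequences are standard in lower bounds for exponential weights; see, e.g., \cite{GPS16}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharp}]
Choose $a\in(0,1]$ with $a<V$ such that $h=(V+a)/2$ satisfies $h^2>c$, and put $\mu=(V-a)/2>0$. Let $\bG(n)$ be the diagonal matrix of order $KM$ with
\[
G_{11}(n)=-\mu+(-1)^nh,\qquad G_{22}(n)=-\mu-(-1)^nh,\qquad G_{kk}(n)=a\quad(k\ge3).
\]
Each diagonal entry is $-V$ or $a$. Take $\phi(R)=\lambda R$ and $\tH(n)=[(\bI-\bG(n))/\lambda]^{1/2}$.

All iterates are then diagonal. If $g$ and $q$ are corresponding diagonal entries of $\bG(n)$ and $\bQ(n)$, that entry of $\bV(n)$ is
\[
1-\frac{1-g}{1+(1-g)q/\lambda}.
\]
This is at least $g$, and it tends to $g$ as $\lambda\to\infty$, uniformly for $q\in[0,P]$. Hence $\|\bV(n)\|\le V$ for all $n$ once $\lambda$ is large. Likewise, $\ell(\bQ;n)\to\tr[\bG(n)\bQ]$ uniformly over diagonal $\bQ\in\cX$. For fixed $T$, the iterates and their losses thus converge to those of \eqref{eq:MXL} driven by $\bG(n)$, with linear losses $\tr[\bG(n)\bQ]$.

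In this limit, write $p_k=Q_{kk}(n)/P$ and take $\bQ^*=\diag(P/2,P/2,0,\dots,0)$. Since $\tr[\bG(n)\bQ^*]=-\mu P$ and $a>0$,
\[
\frac1P\tr[\bG(n)(\bQ(n)-\bQ^*)]\ge(-1)^nh\,(p_1-p_2)+\mu\,(1-p_1-p_2).
\]
For odd $n$ we have $p_1=p_2$, so the right side is nonnegative. For even $n$ we have $p_1/p_2=e^{2h\gamma_n}$, that is, $p_1-p_2=(p_1+p_2)\tanh(h\gamma_n)$. The right side is then a convex combination of $h\tanh(h\gamma_n)$ and $\mu$. Therefore
\begin{equation}\label{eq:lower}
\liminf_{\lambda\to\infty}\Reg(T)\ge P\sum_{m=1}^{\lfloor T/2\rfloor}\min\{\mu,\,h\tanh(h\gamma_{2m})\}.
\end{equation}
As $T\to\infty$, the right side is asymptotic to $\eta Ph^2\sqrt T$. Since $h^2>c$, the first claim follows. For the second, choose $c<\Delta^2/4$ with $\eta^2(c-V^2/2)>\log(1+KM)$ and take $T$ large.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{SMT15} I.~Stiakogiannakis, P.~Mertikopoulos, and C.~Touati, ``Adaptive power allocation and control in time-varying multi-carrier MIMO networks,'' arXiv:1503.02155, 2015.

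\bibitem{Che10} A.~Chernov, ``On Theorem 2.3 in `Prediction, Learning, and Games' by Cesa-Bianchi and Lugosi,'' arXiv:1011.5668, 2010.

\bibitem{FT14} P.~J. Forrester and C.~J. Thompson, ``The Golden--Thompson inequality: historical aspects and random matrix applications,'' arXiv:1408.2008, 2014.

\bibitem{TRW05} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth, ``Matrix exponentiated gradient updates for on-line learning and Bregman projection,'' \emph{J. Mach. Learn. Res.}, vol.~6, pp.~995--1018, 2005.

\bibitem{AK07} S.~Arora and S.~Kale, ``A combinatorial, primal-dual approach to semidefinite programs,'' in \emph{Proc. STOC}, 2007.

\bibitem{GLWZ25} W.~Gong, T.~Li, X.~Wang, and Z.~Zhang, ``Instance-optimal matrix multiplicative weight update and its quantum applications,'' arXiv:2509.08911, 2025.

\bibitem{Sak26} S.~Sakaue, ``Tight regret bound for online inverse linear optimization via multiscale matrix weights,'' arXiv:2609.26978, 2026.

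\bibitem{KST12} S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari, ``Regularization techniques for learning with matrices,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~1865--1890, 2012.

\bibitem{KM17} J.~Kwon and P.~Mertikopoulos, ``A continuous-time approach to online optimization,'' \emph{J. Dyn. Games}, vol.~4, pp.~125--148, 2017.

\bibitem{Sch26} L.~Schmitt, ``Relative entropy representations via tracial joint spectral measures,'' arXiv:2609.12547, 2026.

\bibitem{Nes07} Y.~Nesterov, ``Smoothing technique and its applications in semidefinite optimization,'' \emph{Math. Program.}, vol.~110, pp.~245--259, 2007.

\bibitem{Del09} B.~Delyon, ``Exponential inequalities for sums of weakly dependent variables,'' \emph{Electron. J. Probab.}, vol.~14, pp.~752--779, 2009.

\bibitem{Car10} E.~A. Carlen, ``Trace inequalities and quantum entropy: an introductory course,'' \emph{Contemp. Math.}, vol.~529, pp.~73--140, 2010.

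\bibitem{Tas00} H.~Tasaki, ``Jarzynski relations for quantum systems and some applications,'' arXiv:cond-mat/0009244, 2000.

\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, pp.~1040--1057, 2009.

\bibitem{PMT14} D.~Paulin, L.~Mackey, and J.~A. Tropp, ``Efron--Stein inequalities for random matrices,'' arXiv:1408.3470, 2014.

\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, pp.~1574--1609, 2009.

\bibitem{GPS16} N.~Gravin, Y.~Peres, and B.~Sivan, ``Tight lower bounds for multiplicative weights algorithmic families,'' arXiv:1607.02834, 2016.

\end{thebibliography}

\end{document}
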